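# THE COST OF AMORTIZING SHAPLEY INTERACTIONS FOR NEURAL OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized explainers replace many evaluations of a model by one evaluation of a second network. For neural operators, this network has so far been about as large as the model. We show that this cannot suffice in general. For every interaction order, we construct Fourier neural operators (FNOs) with $p$ bounded parameters whose top-order interaction field requires an FNO explainer with $2^{\Omega(p)}$ parameters. The bound holds at constant relative mean-square error on Gaussian random field inputs, for explainers with Lipschitz activations and weights at most exponential in their size. It follows from a lower bound on *bandwidth*, the number of spatial integrals that an explainer computes. For fixed masks, a hard-wired Monte Carlo rule attains this bound up to a factor that is logarithmic for explainers of constant depth and polynomial weights. A gap also occurs for the Burgers equation with viscosity $\nu$. A point prediction needs two numbers to pass between the halves of the domain. Approximating its total pair interaction with continuous messages, uniformly over bounded mean-zero inputs, needs $\Theta(\nu^{-1/2})$.

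## 1 INTRODUCTION

Neural operators accept functions on arbitrary meshes, so their explanations are naturally fields. OperatorSHAP (Stiller et al., 2026) learns the Aumann–Shapley density of a given operator, called the backbone. OperatorSHAP-IQ (Anonymous, 2027) proves that the Faithful Shapley Interaction Index (FSII) converges to continuous fields under mesh refinement. It learns these fields with an explainer that copies the backbone's trunk architecture.

The limit theorem shows that there is a target to learn, but leaves open how large a network must be to represent it. For gradients, backpropagation gives a constant overhead. The FSII fields integrate derivatives along a path, and a quadrature rule with $K$ nodes has an overhead proportional to $K$. One may hope that training removes this factor, because a trained explainer is tailored to one backbone and one input distribution. We show that for some backbones no amount of training removes it.

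This paper makes three contributions.

(i) We construct FNO backbones for which every stable explainer of small bandwidth is almost as inaccurate as the zero explainer, on average over Gaussian inputs (Theorem 3). This holds for the limit fields and for the finite hard-mask FSII on fine grids. It implies an exponential gap between model size and explainer size (Corollary 4).

(ii) We give a matching upper bound (Theorem 6). For fixed masks and a backbone of bandwidth $r$, the Monte Carlo cost $r/\varepsilon^2$ is optimal up to the explainer's precision.

(iii) For the viscous Burgers equation, we determine the worst-case communication needed for the total pair interaction (Theorem 8). This lower bound assumes only continuity and extends to all uniformly accurate surrogates.

## 2 RELATED WORK

**Amortized Shapley values and interactions.** FastSHAP (Jethani et al., 2022) and InstaSHAP (Enouen & Liu, 2025) amortize explanations for a fixed feature set, and the two papers above remove the fixed grid. We know of no earlier unconditional superpolynomial gap between the size of a model and that of its approximate amortized explainer.

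**Hardness of Shapley values.** Exact SHAP values are #P-hard already for logistic regression (Van den Broeck et al., 2022). Uribarri & Matakos (2026) give lower bounds for exact values in terms of the interaction order. Hardness of exact computation does not exclude a small approximate explainer. Query bounds do not exclude one either, since training may use arbitrarily many queries.

**Neural operators.** Spatial averages and pointwise maps already make neural operators universal (Lanthaler et al., 2023). Lanthaler & Stuart (2023) and Lanthaler (2024) prove exponential lower bounds over whole smoothness classes of operators. Our targets are much more restricted, since each is the explanation of a small explicit FNO.

**Communication bounds.** Our methods come from communication complexity, which has been applied to graph networks (Loukas, 2020) and transformers (Sanford et al., 2023). Lemma 12 is a weighted mean-square form of the anticoncentration principle behind the Gap-Hamming bound (Chakrabarti & Regev, 2012; Vidick, 2012). Protocols with real messages go back to Abelson (1980). Our Burgers bound uses the Borsuk–Ulam theorem in the manner of DeVore et al. (1989), with the sphere of step functions from the Hobby–Rice theorem (Hobby & Rice, 1965; Pinkus, 1976).

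## 3 BACKGROUND

We recall the targets of the explainer, and then define the explainers and the input distribution.

### 3.1 Interaction fields

Let $\Omega=[0,1)$ be the circle and let the baseline be zero. Fix an order $\ell\ge1$ and smooth masks $\eta_1,\dots,\eta_m\ge0$ that have positive integrals, sum to one, and are not all constant. Put
$$\eta^x:=\sum_i\frac{\eta_i(x)}{\int\eta_i}\,\eta_i,\qquad w(t):=\frac{(2\ell-1)!}{((\ell-1)!)^2}\,\big(t(1-t)\big)^{\ell-1}.$$
For a smooth scalar backbone $F$, the top-order FSII field at $x=(x_1,\dots,x_\ell)$ is
$$\iota(u;x)=\int_0^1D^\ell F(tu)[\eta^{x_1}u,\dots,\eta^{x_\ell}u]\,w(t)\,dt\tag{1}$$
(Anonymous, 2027, Thm. 7 and Prop. 24). For $\ell=1$ this is the OperatorSHAP density, and for $\ell=2$ it is the pair field $\Phi$. Our backbones are smooth on $C(\Omega)$, so every continuous input defines a smooth game to which that theorem applies.

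Training in practice uses *hard masks*. On the grid $y_i=i/n$, the game is $v(S)=F(\mathbb 1_Su)-F(0)$, with grid averages in place of integrals. For a set $T$ of $\ell$ nodes, its FSII is
$$\mathcal E_T(u)=\int_0^1\mathbb E\big[(\Delta_Tv)(S_t)\big]\,w(t)\,dt\tag{2}$$
(Tsai et al., 2023; Anonymous, 2027, Thm. 5). Here $\Delta_T$ is the discrete derivative, and $S_t$ contains each node outside $T$ independently with probability $t$.

### 3.2 Explainers of finite bandwidth

**Definition 1 (Bandwidth).** A *trunk* of depth $L$ starts from $v_0=u$ and computes
$$s_j=\int_\Omega\kappa_j\big(y,v_{j-1}(y)\big)\,d\lambda_j(y)\in\mathbb R^{B_j},\qquad v_j(y)=\sigma_j\big(y,v_{j-1}(y),s_j\big),\qquad j\le L.$$
The maps $\kappa_j,\sigma_j$ are measurable, the $\lambda_j$ are probability measures, and the features have any finite dimension. The trunk has *bandwidth* $B\ge1$ if $\sum_jB_j\le B$. An *explainer* is a trunk with a head,
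$$\hat\iota(u;x)=h\big(x,v_L(x_1),\dots,v_L(x_\ell)\big).$$

An FNO (Li et al., 2021) with $L$ layers, $d$ channels and $k$ modes has bandwidth $2kdL$ at every resolution. As usual, the coordinate $y$ is appended to its input. The rank-$R$ pair head $\sum_{i\le R}\beta_ig_i(x_1)g_i(x_2)$ of OperatorSHAP-IQ is one choice of $h$, and a fixed query point is absorbed into the dependence on $y$. The efficiency projection uses one backbone call and $R+1$ further integrals, which can be appended to the trunk.

**Definition 2 (Stability).** Let $\Lambda\ge2$. An explainer is *$\Lambda$-stable* if, at every position, the maps $\kappa_j$ and $\sigma_j$ are $\Lambda$-Lipschitz and have norm at most $\Lambda$ at the origin, and
$$|h(x,a)-h(x,a')|\le\Lambda(1+|a|+|a'|)^\ell\,|a-a'|.$$

Neither definition limits the cost of the pointwise maps.

### 3.3 Inputs

Let $W$ be a Brownian motion, and let $\gamma$ be the law of
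$$u(y)=W(y)-\big(y-\tfrac12\big)W(1)-\int_0^1W.$$
This is the stationary periodic Gaussian field with Fourier amplitudes proportional to $1/|k|$ and no constant mode. It has the decay of the field $\mathrm{GRF}(2,\sigma)$ in the OperatorSHAP-IQ benchmark.

We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ and $\|\cdot\|$ for the norm of $L^2(\gamma\otimes dx)$. Constants $c,C>0$ depend only on $\ell$ and the masks, and may change between lines.

## 4 THE COST OF AMORTIZATION

### 4.1 Lower bound

The hard backbone reads its input at two distant points and multiplies the values. The position of these points is itself computed from the input. Along the path $t\mapsto tu$ the points move, so Eq. (1) sums many such products.

Let $r,N\ge1$ be integers and $\delta:=1/(16rN)$. Define
$$\psi(y):=\sum_{i=0}^4(-1)^i\tbinom4i(y+2-i)_+,\qquad a_u(p):=\delta^{-3/2}\int_0^1\psi\Big(\frac{y-p}\delta\Big)u(y)\,dy,$$
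$$z(u):=\int_0^1u,\qquad\tau(u):=\sqrt{720}\int_0^1y\,u(y)\,dy,\qquad p_i(\theta):=\frac18+\frac{i+\theta}{4r}.$$
With $\chi(\theta):=\min(\theta,1-\theta)_+$, put
$$\xi(u):=\frac{\chi(\tau)}{\sqrt r}\sum_{i=0}^{r-1}a_u\big(p_i(\tau)\big)\,a_u\big(p_i(\tau)+\tfrac12\big).\tag{3}$$
Our backbone is a GELU implementation of $z^\ell\xi/\ell!$.

**Theorem 3 (Lower bound).** *For all $r\ge1$ and $N\ge C$ there is a GELU FNO $F$ with at most $C$ layers, at most $Cr$ channels, only the zero mode, and weights at most $(2rN)^C$, for which the following holds. Consider any $\Lambda$-stable explainer of depth $L$ and bandwidth $B$, and put $b:=L\log(\Lambda rN)$.*

*(i) The field of $F$ satisfies $\|\iota\|\ge cN^{-1/2}$ and*
$$\|\hat\iota-\iota\|\ \ge\ \Big(1-C\sqrt{\frac{Bb}{rN}}\Big)\|\iota\|.\tag{4}$$

*(ii) There is $n_0$, independent of the explainer, such that for all $n\ge n_0$ and every set $T$ of $\ell$ nodes, with positions $x_T$,*
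$$\big\|n^{-\ell}\hat\iota(\cdot\,;x_T)-\mathcal E_T\big\|_2\ \ge\ \Big(1-C\sqrt{\frac{Bb}{rN}}\Big)\|\mathcal E_T\|_2,\qquad\|\mathcal E_T\|_2>0.$$

*Proof sketch (full proof in Sections A.1–A.3).* Since $z(tu)=0$, all $\ell$ derivatives in Eq. (1) fall on $z^\ell$. The field is therefore a simple factor times $\int_0^1\xi(tu)w(t)\,dt$. Given $\tau$, this integral is a bilinear form in the noise on the two halves of the circle, with about $rN$ comparable singular values. A stable explainer passes only $O(Bb)$ bits between the halves, which leaves almost all of the variance of this form. □

**Corollary 4 (Exponential gap).** *Fix a Lipschitz activation for the explainer. For all large $p$ there is a GELU FNO with at most $p$ parameters, all in $[-2,2]$, that has $\iota\ne0$ and the following property. Suppose an FNO explainer with head $\sum_i\beta_i\prod_lg_i(x_l)$ has $p'$ parameters of absolute value at most $2^{p'}$ and satisfies $\|\hat\iota-\iota\|\le\frac12\|\iota\|$. Then $p'\ge2^{cp}$.*

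The proof is in Section A.4.

**Remark 5 (Interactions can be hard when values are trivial).** For $\ell=2$, both $F$ and $DF$ vanish on mean-zero inputs. Adding $F$ to another backbone thus changes neither its predictions nor its Aumann–Shapley values on the data. Anders et al. (2020) used terms that vanish on the data to manipulate explanations, whereas here such a term makes them expensive. The pair field of $F$ has rank at most one for each of these inputs, so the rank of the head is not the obstacle.

### 4.2 Matching upper bound

The natural scale for the error is the second moment of the integrand in Eq. (1),
$$V^2:=\int_0^1\big\|D^\ell F(tu)[\eta^{x_1}u,\dots,\eta^{x_\ell}u]\big\|^2\,w(t)^2\,dt.$$

**Theorem 6 (Hard-wired sampling).** *Let $K\ge1$ be an integer.*

*(i) Let $F$ be the point readout of any GELU FNO of bandwidth $r$. Some explainer of bandwidth $\binom{m+\ell}\ell(r+1)K$ satisfies $\|\hat\iota-\iota\|\le V/\sqrt K$.*

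*(ii) The backbone of Theorem 3 has $V\le C$. It has a $(2rNK)^C$-stable explainer of depth $C$ and bandwidth $CrK$ with*
$$\|\hat\iota-\iota\|\le C\sqrt{N/K}\,\|\iota\|.$$

*Proof sketch (full proof in Section A.5).* Run forward-mode differentiation at $K$ random points of the path in parallel, and freeze a good draw. □

The relative error for the hard backbone is thus close to one when $Bb\ll rN$, and can be close to zero when $B\gg rN$. Taking $N$ of order $\varepsilon^{-2}$ shows that the bandwidth $O(r/\varepsilon^2)$ which (i) spends on error $\varepsilon V$ is necessary, up to the factor $b$.

## 5 THE BURGERS EQUATION

We now turn from a constructed backbone to a PDE. Let $\ell=2$. Since $\int\eta^x\,dx\equiv1$, two integrations by parts in Eq. (1) give the *total pair interaction*
$$J(u):=\frac12\iint\Phi=3F(0)+3F(u)-6\int_0^1F(tu)\,dt.\tag{5}$$
The total Aumann–Shapley value depends only on the ends of the path, but $J$ depends on all of it.

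Let $F_\nu(u)$ be the value at position $0$ and time $1$ of the periodic solution of $\partial_tv+v\,\partial_yv=\nu\,\partial_y^2v$ with initial state $u$. Let $\mathcal K$ be the set of smooth mean-zero inputs with $\|u\|_\infty\le1$. Write $u^-$ and $u^+$ for the restrictions of $u$ to $[-\frac12,0]$ and $[0,\frac12]$.

**Definition 7 (Cut bandwidth).** A functional on $\mathcal K$ has *cut bandwidth* $B$ if it is a function of $B$ real numbers
$$s_j=A_j^-(u^-,s_1,\dots,s_{j-1})+A_j^+(u^+,s_1,\dots,s_{j-1}),$$
where the $A_j^\pm$ are continuous, with the supremum norm on functions.

Consider an FNO explainer of bandwidth $B$ with a rank-$R$ head, any continuous activation and any weights. Its total pair interaction $\frac12\sum_i\beta_i(\int g_i)^2$ has cut bandwidth $B+R$.

**Theorem 8 (Burgers).** *There are absolute constants $c,C,\nu_0>0$ such that the following hold for $F=F_\nu$ and $0<\nu\le\nu_0$.*

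*(i) The prediction $F_\nu$ has cut bandwidth $2$.*

*(ii) Every $\hat J$ of cut bandwidth at most $c\nu^{-1/2}$ satisfies $\sup_{\mathcal K}|\hat J-J|\ge c$.*

*(iii) For each $\varepsilon\in(0,1)$, some $\hat J$ of cut bandwidth at most $C(\varepsilon\nu)^{-1/2}$ satisfies $\sup_{\mathcal K}|\hat J-J|\le\varepsilon$.*

*Proof sketch (full proof in Section A.6).* Part (i) is the Cole–Hopf formula. For (ii), place a standing shock at the readout. At amplitude $t$, its position is decided by two windows of width $\sqrt\nu$, one on each side, and these windows move with $t$. The Borsuk–Ulam theorem gives four perturbations that produce the same messages but do not share a value of $J$. Part (iii) approximates two convex functions by their tangents. □

**Remark 9 (Surrogates).** By Eq. (5), replacing $F_\nu$ by a $C^2$ backbone $\hat F$ changes $J$ by at most $12\sup_{\mathcal K}|\hat F-F_\nu|$. So (ii) holds, with error $c/2$, for every surrogate within $c/24$ of $F_\nu$ on $\mathcal K$.

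**Remark 10 (The objective detects this error).** In an $n$-player game, take order-two coefficients that satisfy the two FSII constraints and whose pair sum is off by $\Delta$. They exceed the minimum of the FSII objective by at least $\frac{n-1}{6n}\Delta^2$. To see this, let $d$ be the difference between their surrogate game and that of the FSII. By orthogonality and the Beta integral for the Shapley kernel, the excess is
$$\frac{n-1}n\int_0^1\frac{\mathbb E_t[d^2]}{t(1-t)}\,dt,$$
where $\mathbb E_t$ includes each player with probability $t$. Now use $\mathbb E_t[d^2]\ge(\mathbb E_td)^2=\Delta^2t^2(1-t)^2$.

## 6 CONCLUSION AND DISCUSSION

The existence of FSII fields cannot be strengthened to a guarantee that a stable FNO of comparable size represents them. For some backbones, the best stable explainer needs essentially the bandwidth of a sampling estimator. At a Burgers shock, the communication needed to explain a prediction diverges as the viscosity vanishes, while that needed to make it stays constant.

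**Limitations.** The backbones of Theorem 3 are constructed rather than trained, and Theorem 8 concerns worst-case inputs. The bounds are asymptotic. They do not constrain experiments in which the bandwidth already exceeds the number of nodes, or architectures whose bandwidth grows with the grid, such as full attention. Our upper bounds count only bandwidth, and those of Theorem 8 allow arbitrary computation on each half of the domain.

For **future work**, it is open whether Corollary 4 holds without a bound on the weights, and whether a standard PDE exhibits its average-case gap.

## A PROOFS

In Sections A.1–A.5, put $\rho:=1/(N\sqrt r)$ and $U:=1+\|u\|_\infty$. Under $\gamma$, the variable $U$ has Gaussian tails and $\tau$ is standard normal. For operators, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ denote the operator and Hilbert–Schmidt norms.

### A.1 The backbone

**Lemma 11.** *There is a GELU FNO of the size stated in Theorem 3 whose output is $F=G(z,\tilde\xi)$, where $G$ is a GELU network in two variables. It satisfies $\partial_z^jG(0,\cdot)=0$ for $j<\ell$. Moreover, $\xi^*:=\partial_z^\ell G(0,\tilde\xi)$ satisfies*
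$$|\xi^*(u)-\xi(u)|\le\rho\,U^C\tag{6}$$
*for every bounded $u$. This remains true when all integrals are replaced by grid averages.*

*Proof.* Let $g$ be the GELU and $\Gamma\ge1$. The identity $g(a)-g(-a)=a$ passes values through a layer exactly. Also $g(\Gamma a)/\Gamma=a_++O(1/\Gamma)$ uniformly in $a$. We use the standard approximate product
$$\operatorname{sq}(a):=\frac{\Gamma^2}{g''(0)}\big(g(a/\Gamma)+g(-a/\Gamma)\big),\qquad\operatorname{mul}(a,a'):=\frac{\operatorname{sq}(a+a')-\operatorname{sq}(a-a')}4.$$
All derivatives of $g$ of positive order are bounded. Hence $\operatorname{sq}(a)=a^2+O(a^4/\Gamma^2)$ and $\operatorname{sq}'(a)=2a+O(|a|^3/\Gamma^2)$. The function $\operatorname{mul}$ is odd in each variable, with $\partial_1\operatorname{mul}(0,a')=\frac12\operatorname{sq}'(a')$.

Eq. (3) is a circuit of constant depth and width $O(r)$. Its gates are positive parts, products, spatial averages, and affine maps with coefficients at most $(2rN)^C$. Define $\tilde\xi$ by replacing the positive parts and products with their approximations. A spatial average is the zero Fourier mode, so an FNO computes $\tilde\xi$ as a constant field.

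Put $\zeta_1(z):=z$ and $\zeta_{j+1}(z):=\operatorname{mul}(z,\zeta_j(z))$. Oddness gives $\zeta_\ell(z)=z^\ell+O(z^{\ell+2})$ near zero. Set
$$G(z,a):=\operatorname{mul}(\zeta_\ell(z),a)/\ell!.$$
Then $\partial_z^jG(0,\cdot)=0$ for $j<\ell$, and $\xi^*=\frac12\operatorname{sq}'(\tilde\xi)$.

Since the depth is constant, all intermediate values of both circuits are at most $(2rNU)^C$. So are the Lipschitz constants of the exact gates on that range. Each replaced gate makes an error of at most $(2rNU)^C/\Gamma$. Therefore $|\xi^*-\xi|\le(2rNU)^C/\Gamma$, and $\Gamma=(2rN)^{C+1}$ gives Eq. (6). The argument used only that the averages are taken against a probability measure. □

### A.2 Bilinear forms on product sets

Let $\alpha,\beta$ be independent white noises on a separable Hilbert space. For a positive Hilbert–Schmidt operator $M$ with eigenpairs $(M_j,e_j)$, write $\langle\alpha,M\beta\rangle:=\sum_jM_j\alpha(e_j)\beta(e_j)$.

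**Lemma 12.** *Let $\Pi$ be a discrete function of $(\alpha,\beta)$ whose level sets are product sets, and let $H$ be its entropy in nats. Then every function $f$ satisfies*
$$\big(\mathbb E\,|\langle\alpha,M\beta\rangle-f(\Pi)|^2\big)^{1/2}\ge\|M\|_F-2\|M\|_{\rm op}\sqrt H.$$

*Proof.* Condition on a level set $E\times E'$ whose factors have probabilities $e^{-D}$ and $e^{-D'}$. The noises remain independent. First let $M$ have finite rank, and let $\Sigma,\Sigma'$ be the conditional covariances of $\alpha,\beta$ on its range.

The conditional law of $\alpha$ on this range has density at most $e^D$ with respect to the standard Gaussian. Its relative entropy is therefore at most $D$. Gaussians maximize entropy for a given covariance, so the eigenvalues $d_j$ of $\Sigma$ satisfy
$$2D\ge\sum_j(d_j-1-\log d_j)\ge\sum_j\big(\sqrt{d_j}-1\big)^2.$$
Let $S$ be $\Sigma^{1/2}$ with its eigenvalues truncated at one. Then $S^2\preceq\Sigma$, $\|S\|_{\rm op}\le1$ and $\|I-S\|_F\le\sqrt{2D}$. Define $S'$ likewise.

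Center both noises at their conditional means. The doubly centered part of $\langle\alpha,M\beta\rangle$ is orthogonal to the remaining parts, so
$$\operatorname{Var}\big(\langle\alpha,M\beta\rangle\mid E\times E'\big)\ge\operatorname{tr}(\Sigma M\Sigma'M)\ge\|SMS'\|_F^2.$$
From $M-SMS'=(I-S)M+SM(I-S')$ we obtain
$$\|M\|_F\le\operatorname{Var}\big(\langle\alpha,M\beta\rangle\mid E\times E'\big)^{1/2}+2\|M\|_{\rm op}\sqrt{D+D'}.$$
This extends to general $M$, because the defining series converges in $L^2$ also after conditioning on an event of positive probability. Take $L^2$ norms over the level sets and use $\mathbb E[D+D']=H$. □

### A.3 Proof of Theorem 3 (lower bound)

The error bounds are trivial for $B>rN$, so assume $B\le rN$. Put $Y(u):=\int_0^1\xi(tu)w(t)\,dt$.

**Lemma 13.** *Let $q$ be a product of $\ell$ Wiener integrals of variance at most $C$, and let $X$ satisfy $\|X-qY\|_2\le C\rho$. Then, for every $x\in\Omega^\ell$,*
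$$\|X\|_2\le\|X-\hat\iota(\cdot\,;x)\|_2+C\rho\sqrt{Bb},\qquad\|X\|_2\ge cN^{-1/2}\big\|q\,\mathbb 1[1\le\tau\le2]\big\|_2-C\rho.$$

*Proof.* **The bilinear form.** On $L^2[0,\frac12]$, define the independent white noises
$$\alpha(e):=\int_0^{1/2}e(y)\,dW(y),\qquad\beta(e):=\int_0^{1/2}e(y)\,dW\big(y+\tfrac12\big).$$
The function $\psi$ is the second difference of a hat function. It is supported in $[-2,2]$ and annihilates affine functions. Put $\Psi(y):=-\int_{-\infty}^y\psi$ and $e_p:=\delta^{-1/2}\Psi((\cdot-p)/\delta)$. For $p\in[\frac18,\frac38]$, integration by parts gives $a_u(p)=\alpha(e_p)$ and $a_u(p+\frac12)=\beta(e_p)$.

Substituting $\theta=t\tau$ yields $Y=\langle\alpha,M\beta\rangle$. Here $M=0$ for $\tau\le0$, and otherwise
$$M=\frac1{\sqrt r}\sum_i\int_0^1\omega(\theta)\,e_{p_i(\theta)}\otimes e_{p_i(\theta)}\,d\theta,\qquad\omega(\theta)=\frac{\chi(\theta)}\tau\Big(\frac\theta\tau\Big)^2w\Big(\frac\theta\tau\Big)\mathbb 1[\theta<\tau].$$
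Since $\chi(\theta)\le\theta$, we have $0\le\omega\le C$. Young's inequality gives
$$\langle f,Mf\rangle\le C\sqrt r\int\langle f,e_p\rangle^2\,dp\le C\sqrt r\,\delta\,\langle f,f\rangle.$$
If $1\le\tau\le2$, then $\omega\ge c$ on $[\frac14,\frac34]$. Also $\langle e_{p_i(\theta)},e_{p_i(\theta')}\rangle\ge c$ when $|\theta-\theta'|\le c/N$. All terms in the expansion of $\|M\|_F^2$ are nonnegative, and these terms alone contribute $c/N$. Hence
$$\|M\|_{\rm op}\le C\rho,\qquad\|M\|_F\ge cN^{-1/2}\,\mathbb 1[1\le\tau\le2].\tag{7}$$

**Conditioning.** Consider $W(\frac12)$, $W(1)$, $\int W$, $\tau$, the values $u(x_l)$, and the factors of $q$. Each has the form $\alpha(e)+\beta(e')$. Let $\mathcal V$ be the span of all these $e$ and $e'$, so that $\dim\mathcal V\le4\ell+8$. Let $\pi$ be the standard Gaussian vector of the coordinates of $\alpha$ and $\beta$ in $\mathcal V$. Let $Q$ be the projection onto $\mathcal V^\perp$.

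Given $\pi$, the quantities $q$, $M$ and $u(x_l)$ are fixed. Moreover, $u|_{[0,1/2)}$ is a function of $Q\alpha$ and $u|_{[1/2,1)}$ is a function of $Q\beta$. These are independent white noises on $\mathcal V^\perp$. The variable $Y':=\langle\alpha,QMQ\beta\rangle$ satisfies
$$\mathbb E[Y'^2\mid\pi]=\|QMQ\|_F^2,\qquad\mathbb E[(Y-Y')^2\mid\pi]^{1/2}\le\|M\|_{\rm op}(1+|\pi|)^2.\tag{8}$$
The second bound holds because each of the three terms of $Y-Y'$ has an argument in $\mathcal V$. Thus $\|X-qY'\|_2\le C\rho$. Since $\|M-QMQ\|_F\le2\sqrt{\dim\mathcal V}\,\|M\|_{\rm op}$, Eqs. (7) and (8) give the second claim.

**Rounding.** Let $0<\varepsilon\le1$. Modify the explainer by splitting every integral into its parts over $[0,\frac12)$ and $[\frac12,1)$. Round each coordinate of each part toward zero to a multiple of $\varepsilon/B$, and add the two parts. Call the resulting output $\hat\iota_\varepsilon$.

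By induction, the features and integrals in layer $j$ of both runs are at most $\Lambda^{3j}U$. The largest feature difference $d_j$ between the runs obeys $d_j\le(\Lambda+\Lambda^2)d_{j-1}+2\Lambda\varepsilon$, so $d_L\le\Lambda^{3L}\varepsilon$. The outputs therefore differ by at most $\Lambda^{CL}U^\ell\varepsilon$. Choose $\varepsilon=\rho\Lambda^{-CL}$, which gives $\|\hat\iota-\hat\iota_\varepsilon\|_2\le C\rho$.

Let $\Pi$ list the rounded parts in units of $\varepsilon/B$. It consists of at most $2B$ integers of size at most $(rN)^2\Lambda^{CL}U$. An integer variable $Z$ has entropy at most $C+\log(1+\mathbb E|Z|)$. So the entropy of $\Pi$ given $\pi$ satisfies
$$H(\pi)\le CBb\,\mathbb E[U\mid\pi].$$
Each entry of $\Pi$ depends only on earlier entries and on one half of $u$. Given $\pi$, the level sets of $\Pi$ are therefore product sets. The features at $x_l$ depend only on $u(x_l)$ and $\Pi$, so $\hat\iota_\varepsilon$ is a function of $(\pi,\Pi)$.

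**Conclusion.** Lemma 12, applied conditionally on $\pi$, gives
$$|q|\,\|QMQ\|_F\le\mathbb E\big[(qY'-\hat\iota_\varepsilon)^2\mid\pi\big]^{1/2}+C\rho\,|q|\sqrt{H(\pi)}.$$
Taking $L^2$ norms and using Cauchy–Schwarz on the last term,
$$\|qY'\|_2\le\|qY'-\hat\iota_\varepsilon\|_2+C\rho\sqrt{Bb}.$$
Replacing $qY'$ by $X$ and $\hat\iota_\varepsilon$ by $\hat\iota$ costs $C\rho$. This is absorbed because $Bb\ge\log2$. □

*Proof of Theorem 3(i).* Under $\gamma$ we have $z(tu)=0$ for all $t$. In the chain rule for $D^\ell F(tu)$, Lemma 11 makes every term with fewer than $\ell$ derivatives in $z$ vanish. Hence
$$D^\ell F(tu)[\eta^{x_1}u,\dots,\eta^{x_\ell}u]=q_x\,\xi^*(tu),\qquad q_x:=\prod_l\int\eta^{x_l}u.\tag{9}$$
By Eq. (6), Lemma 13 applies to $X=\iota(\cdot\,;x)$ and $q=q_x$.

If $\eta^y$ were constant for every $y$, then $\sum_i(\int\eta_if)^2/\int\eta_i=0$ for all mean-zero $f$, and all masks would be constant. So $\eta^y$ is nonconstant on a nonempty open set of $y$, and there $\int\eta^yu$ is a nondegenerate Gaussian. It follows that $\|q_x\mathbb 1[1\le\tau\le2]\|$ is a positive constant, independent of $r$ and $N$.

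Now take $L^2(dx)$ norms in Lemma 13. The second inequality gives $\|\iota\|\ge cN^{-1/2}$ for $N\ge C$. Hence $\rho\le C(rN)^{-1/2}\|\iota\|$, and the first inequality gives Eq. (4). □

*Proof of Theorem 3(ii).* In this proof the constants in $O(\cdot)$ may depend on $F$, but not on $n$ or the input.

Each average in the network has the form $\frac1n\sum_ik(y_i,u_i,s)$, where $s$ lists the earlier averages and $k$ has bounded derivatives of positive order. By induction, its mixed derivative in $j\ge1$ distinct nodal values is $O(n^{-j})$. Indeed, a summand whose node is not differentiated contributes $n^{-1}O(n^{-j})$, and each of the other $j$ summands contributes $n^{-1}O(n^{-j+1})$. The same bound follows for $\tilde\xi$.

For $j<\ell$, the function $\partial_z^jG$ and all its derivatives in the second variable vanish at $z=0$, so they are $O(|z|)$. The chain rule gives
$$n^\ell\,\partial_TF=\xi^*+O(|z|).$$
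Put $q_T:=\prod_{i\in T}u(y_i)$. By the fundamental theorem of calculus,
$$(\Delta_Tv)(S)=q_T\int_{[0,1]^T}\partial_TF(u_{S,a})\,da,\qquad u_{S,a}:=\Big(\mathbb 1_S+\sum_{i\in T}a_i\mathbb 1_{\{i\}}\Big)u.$$

Fix $t$ and a continuous mean-zero $u$. The test functions $1$, $y$ and $\psi((y-p)/\delta)$, $p\in\mathbb R$, form a bounded equi-Lipschitz family. By the law of large numbers, their grid averages against $u_{S_t,a}$ converge in probability to their integrals against $tu$, uniformly over the family. The convergence is uniform in $T$ and $a$, which affect only $\ell$ nodes. Thus $z\to0$, and the grid version of $\xi$ tends to $\xi(tu)$.

All these quantities are $O(U^C)$. Dominated convergence, together with Eqs. (2) and (6), gives
$$\limsup_{n\to\infty}\max_T\|n^\ell\mathcal E_T-q_TY\|_2\le C\rho.$$
So for $n\ge n_0$, Lemma 13 applies to $X=n^\ell\mathcal E_T$. The function $x\mapsto\|\mathbb 1[1\le\tau\le2]\prod_lu(x_l)\|_2$ is continuous and positive on the torus, hence at least $c$. We conclude as in (i). □

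### A.4 Proof of Corollary 4 (exponential gap)

Take $r=1$. To implement a layer whose weights are at most $2^k$, first compute its preactivation $a$ scaled by $2^{-k}$. Then double it $k$ times, using $2a=2g(a)-2g(-a)$. The same $F$ is thus computed with $C\log N$ parameters in $[-2,2]$, and we may take $N\ge2^{cp}$.

The explainer has $B$, $L$ and $\log\Lambda$ all $O(p')$, with constants that depend on its activation. At relative error $\frac12$, Eq. (4) forces $p'^2(p'+\log N)=\Omega(N)$. Hence $p'=\Omega(N^{1/3})$. □

### A.5 Proof of Theorem 6 (hard-wired sampling)

(i) Count the point readout as one more integral, against a point mass. Fix $t$ and feed $tu+\sum_ia_i\eta_iu$ to the backbone. Replace every feature and integral by its Taylor polynomial of degree $\ell$ at $a=0$, which has $\binom{m+\ell}\ell$ coefficients. Pointwise maps act pointwise on these coefficients, and integrals act on each coefficient separately.

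This is a trunk of bandwidth $\binom{m+\ell}\ell(r+1)$ that computes all $D^\ell F(tu)[\eta_{i_1}u,\dots,\eta_{i_\ell}u]$. A head that is linear in the features combines them into the integrand of Eq. (1). Run $K$ copies at independent uniform points $t_1,\dots,t_K$ and average. The mean of $\|\hat\iota-\iota\|^2$ over these points is at most $V^2/K$, so some fixed choice attains the bound.

(ii) For fixed $t$ we have $\xi(tu)=\langle\alpha,M\beta\rangle$ with
$$M=t^2\chi(t\tau)\,r^{-1/2}\sum_ie_{p_i(t\tau)}\otimes e_{p_i(t\tau)}.$$
The functions $e_{p_i(t\tau)}$ are orthogonal, so $\|M\|_F\le C$. Eq. (8) also holds for this $M$ and gives $\|q_x\xi(tu)\|_2\le C$. By Eqs. (6) and (9), $V\le C$.

It remains to make the explainer from (i) stable. Put $A:=2rNK$. On $\{U\le A\}$, all its features and integrals are at most $A^C$. Clip the arguments of all its maps coordinatewise at that level. The result is $A^C$-stable for a larger $C$, and its output is unchanged on $\{U\le A\}$. On the complement both outputs are at most $U^C$. By the Gaussian tail of $U$, clipping changes the output by at most $C/A$ in norm. The total error is at most $C/\sqrt K$, and $\|\iota\|\ge cN^{-1/2}$. □

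### A.6 Proof of Theorem 8 (Burgers)

For $u\in\mathcal K$, let $P$ be a primitive of $u$. It is periodic. The Cole–Hopf formula (Hopf, 1950) states that
$$f(t):=F_\nu(tu)=\frac{\int_{\mathbb R}(-y)\,e^{-(y^2+2tP(y))/4\nu}\,dy}{\int_{\mathbb R}e^{-(y^2+2tP(y))/4\nu}\,dy}.\tag{10}$$
We have $f(0)=0$, and the maximum principle gives $|f|\le1$ on $[0,1]$.

*Proof of (i).* Normalize $P(0)=0$, so that $P$ on each half is determined by $u$ on that half. For $j=0,1$, let $Z_j^\pm(t)$ be the integral over that half of
$$e^{-tP(y)/2\nu}\sum_{k\in\mathbb Z}(-y-k)^j\,e^{-(y+k)^2/4\nu}.$$
Then $f=(Z_1^-+Z_1^+)/(Z_0^-+Z_0^+)$. The numerator and denominator at $t=1$ are the two messages. □

*Proof of (ii).* **A sphere of inputs.** We use primitives
$$P(y)=-\tfrac14\operatorname{dist}(y,\mathbb Z)-2\nu\,q(y)$$
with $q$ periodic. Choose $q_0$ with $|q_0|\le1$, equal to $0$ on $[\frac1{16},\frac38]$ and to $1$ on $[-\frac38,-\frac1{16}]$, such that $P$ is smooth and $|P'|\le\frac12$. For small $\nu$ this is achieved by rounding the two corners at scale $\nu$ and adding a fixed smooth cutoff.

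Let $B$ be the cut bandwidth of $\hat J$, and let $I=[\frac18,\frac15]$. For $\theta$ in the unit sphere of $\mathbb R^{2B+1}$, divide $I$ into consecutive intervals of lengths $|I|\theta_i^2$. Let $h_\theta$ equal $\operatorname{sign}\theta_i$ on the $i$-th interval and $0$ outside $I$. The map $\theta\mapsto h_\theta$ is odd and continuous into $L^1$. Let $\tilde h_\theta$ be the convolution of $h_\theta$ with a standard mollifier of radius $\sqrt\nu$. For signs $a,a'\in\{\pm1\}$, take
$$q(y)=q_0(y)+a\,\tilde h_\theta(-y)+a'\,\tilde h_\theta(y),\qquad|y|\le\tfrac12.$$
Then $|q|\le2$ and $|P'|\le\frac12+C\sqrt\nu$, so $u=P'\in\mathcal K$. The left half of $u$ depends continuously on $a\theta$ alone, and we call it $u^-_{a\theta}$. Likewise the right half is $u^+_{a'\theta}$.

**Four inputs with the same messages.** Define recursively
$$\bar s_j(\theta):=\frac12\sum_{a=\pm1}\Big(A_j^-\big(u^-_{a\theta},\bar s_{<j}(\theta)\big)+A_j^+\big(u^+_{a\theta},\bar s_{<j}(\theta)\big)\Big).$$
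These functions are continuous and even. The $2B$ functions
$$A_j^\pm\big(u^\pm_\theta,\bar s_{<j}(\theta)\big)-A_j^\pm\big(u^\pm_{-\theta},\bar s_{<j}(\theta)\big)$$
are therefore continuous and odd on a sphere of dimension $2B$. By the Borsuk–Ulam theorem they have a common zero $\theta$. By induction on $j$, all four inputs at this $\theta$ produce the messages $\bar s(\theta)$. Write $\square$ for the sum over the four inputs with signs $aa'$. Then $\square\hat J=0$.

**The true interaction.** Fix $K\ge1$ with $(K+1)\sqrt\nu<\frac1{20}$. Up to a factor independent of $y$, the weight in Eq. (10) equals
$$e^{-(|y|-t/4)^2/4\nu}\,e^{tq(y)}$$
for $|y|\le\frac12$, and it is at most this expression elsewhere. Since $|q|\le2$, the mean of $\big||y|-t/4\big|$ under the normalized weight is $O(\sqrt\nu)$.

Let $m_\pm$ be the masses of the windows $\{\pm y>0,\ \big||y|-t/4\big|\le K\sqrt\nu\}$. By Markov's inequality they carry all but a fraction $O(1/K)$ of the mass. Since $\sqrt\nu\le1/K$,
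$$f(t)=\frac t4\cdot\frac{m_--m_+}{m_-+m_+}+O(1/K)$$
uniformly in $t\in[0,1]$, with an absolute constant.

Call $t$ *good* if $t/4$ is farther than $(K+1)\sqrt\nu$ from the $2B+2$ interval endpoints. For good $t$, the function $\tilde h_\theta(|y|)$ equals the constant $h_\theta(t/4)$ on both windows.

If $t$ is good and $t/4\notin I$, this constant is zero. Then $m_\pm$ do not depend on the signs, and $\square f(t)=O(1/K)$. This case includes $t=1$.

If $t$ is good and $t/4\in I$, then $m_-/m_+=\exp\big(t+t(a-a')h_\theta(t/4)\big)$. Hence
$$\square f(t)=\frac t4\Big(3\tanh\frac t2-\tanh\frac{3t}2\Big)+O(1/K).$$
By strict concavity of $\tanh$ on $[0,\infty)$, the main term is at least some absolute $c_0>0$ on $[\frac12,\frac45]$.

The other values of $t$ have measure $O((B+1)K\sqrt\nu)$, and $|\square f|\le4$. Eq. (5) now gives
$$\square J\le-\tfrac95c_0+O(1/K)+O\big((B+1)K\sqrt\nu\big).$$
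Choose $K$ large, and then $c$ and $\nu_0$ small. For $B\le c\nu^{-1/2}$ we obtain $\square J\le-c_0$. Since $\square\hat J=0$, one of the four inputs has $|\hat J-J|\ge c_0/4$. □

*Proof of (iii).* Return to the notation of (i). Each function $\phi=\log Z_0^\pm$ is convex. It satisfies $|\phi'|\le1/(4\nu)$, because $|P|\le\frac12$. So $t\mapsto t+2\nu\phi'(t)$ has slope at least one and increases by at most $2$ on $[0,1]$.

Split $[0,1]$ into $k$ intervals on which this function has equal increments. The endpoints depend continuously on that half of $u$. On each interval $\Delta t+2\nu\,\Delta\phi'\le2/k$, and hence $\Delta t\,\Delta\phi'\le1/(2\nu k^2)$. The maximum $\tilde\phi$ of the tangents at the $k+1$ endpoints therefore satisfies
$$0\le\phi-\tilde\phi\le\frac1{2\nu k^2}.$$

Each half sends the slopes and intercepts of its tangents, which takes $4(k+1)$ numbers in total. Put $\tilde Z:=e^{\tilde\phi^-}+e^{\tilde\phi^+}$. The next message is
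$$\int_0^1\frac{Z_1^-}{\tilde Z}\,dt+\int_0^1\frac{Z_1^+}{\tilde Z}\,dt=\int_0^1f\,\frac{Z_0^-+Z_0^+}{\tilde Z}\,dt.$$
Both summands are continuous in the input and in the earlier messages. Their sum is within $e^{1/(2\nu k^2)}-1$ of $\int_0^1f$. Two more messages give $f(1)$ by (i). With $k=\lceil3(\varepsilon\nu)^{-1/2}\rceil$, Eq. (5) yields $J$ to within $6(e^{\varepsilon/18}-1)\le\varepsilon$. □
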